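# ALiAS: Age, Not Delay, Limits Asynchronous SGD with Memoryless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous stochastic gradient descent (SGD), a parameter server (PS) applies each gradient as soon as one of its $N$ clients returns it. A gradient is then $N-1$ updates old on average. Existing guarantees for $L$-smooth objectives therefore use learning rates of order $1/(LN)$, and the speedup they predict saturates as $N$ grows. This restriction is necessary for constant computation times. We settle whether it is necessary in the standard random model, where computation times are exponential. ***We show that the largest stable learning rate is set by the age of information at the PS, which is of order $\sqrt N$.*** The method converges in expectation on every smooth convex objective if and only if its learning rate is below $(1+\sqrt{1+8N})/(2NL)$. For condition number $\kappa$, the optimization term in the complexity falls from $N\kappa$ to $N+\sqrt N\kappa$, and we prove matching lower bounds for the rate and the noise floor. For a stream of clients with arbitrary speeds and a common latency, we show that a learning rate inversely proportional to the age is stable even without convexity, and even if the average delay is infinite.

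## 1. Introduction

Asynchronous SGD is a basic way to train a model on many machines without waiting for stragglers [1, 23], and it underlies asynchronous federated learning (FL) [28]. A client downloads the global model, computes a stochastic gradient and sends it to the parameter server (PS), which applies it immediately. No client is idle and no computation is discarded. In exchange, every gradient is stale when it arrives.

The theory of this method measures staleness by the *delay*, the number of updates made while a gradient is being computed. With $N$ clients, the average delay is about $N$. For an $L$-smooth and $\mu$-strongly convex objective, with $\kappa=L/\mu$ and gradient variance $\sigma^2$, the best known bound on the number of updates needed for accuracy $\varepsilon$ is [19]

$$\tilde O\Big(N\kappa+\frac{\sigma^2}{\mu\varepsilon}\Big),\tag{1}$$

where $\tilde O$ hides logarithms. Updates arrive at a rate proportional to $N$, so additional clients do not reduce the time spent on the first term. When all delays are equal, that term cannot be improved [3].

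Random computation times are less well understood. Mitliagkas et al. [20] observed that, under exponential times, the expected update obeys a heavy ball recursion with momentum $1-1/N$. Their identity does not control the fluctuations that the random delays create. It leaves open which learning rates are stable, and whether the implicit momentum gives any provable gain over (1). To the best of our knowledge, neither question has been answered.

We answer both, in a form that parallels a result of Liyanaarachchi, Thilakarathna and Ulukus [16]. For synchronous FL with a deadline and a quorum of $M$ clients, they showed that convergence is governed by an age of information. Asynchronous SGD has no deadline or quorum, but its PS has a natural *quorum age*, namely the age of the $M$th freshest gradient it has received. This age can be far smaller than the delay. We show that it determines the learning rate, the convergence rate and the noise floor.

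Our contributions are the following:

- We find the exact stability threshold for every $N$. It is $2/(LA)$, where $A\approx\sqrt{2N}$ is a quadratic mean of the age at the PS.
- We improve (1) to
$$\tilde O\Big(N+\sqrt N\kappa+\sqrt{\frac{N\kappa\sigma^2}{\mu\varepsilon}}+\frac{\sigma^2}{\mu\varepsilon}\Big),\tag{2}$$
and we show that no constant learning rate gives a better trade-off between the rate and the noise floor. After the linear speedup ends, a square root speedup continues.
- We extend the analysis to a stream of clients with arbitrary speeds and a common latency, and to nonconvex objectives. We also give a computation time law for which the gain disappears, and we recover it with age weighted updates.

## 2. Related Work

Early analyses depend on the maximum delay, and [3, 25] give tight rates of this type. The average delay, or the number of clients, replaces it in [6, 14, 19], where very stale gradients are dropped or damped. For a constant learning rate, [14] obtains the geometric mean of the average and maximum delays. The saturation of the speedup is studied in [26]. The recent analyses of stale aggregation in [11, 30] are also linear in the mean or maximum staleness. In our model, all these quantities are at least of order $N$.

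Another line of work changes the algorithm by forming mini-batches of fresh gradients or by discarding stale ones [4, 18, 27]. Such schemes can be combined with explicit acceleration. Our subject is the unmodified method, and we make no claim of optimality among all algorithms.

Exponential computation times are used in [7, 20]. A second order stochastic differential equation that approximates the method is derived in [2], and the stability of the linearized mean dynamics is studied in [10]. Staleness dependent weights appear in [29], and [5] uses them to shape the implicit momentum. In finite sum optimization, it is known that refreshing a table of gradients in random order permits much larger steps than refreshing it cyclically [24].

The age of information was introduced in [13]. Parallel servers are known to make it much smaller than the delay [12].

Our proofs use three existing tools. These are the virtual iterate of [17, 25], the sum of a squared distance and a function value used for the heavy ball method in [9], and the frequency domain method for Volterra equations [21, 22]. Delay based analyses bound the error of the virtual iterate by its norm. Our main observation is that, for memoryless clients, this error cancels exactly against the expected first order change of the objective.

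## 3. System Model

The PS minimizes $F:\mathbb R^d\to\mathbb R$ using $N$ clients, each of which can compute stochastic gradients of $F$. All clients start from $w_0$. The times they need to return a gradient are i.i.d. $Exp(\lambda)$ and independent of the data. When a client reports, the PS applies its gradient and sends it the new model.

Let $j_t$ be the client that reports at update $t=0,1,\dots$. By memorylessness, the $j_t$ are i.i.d. and uniform on $\{1,\dots,N\}$, and updates occur at rate $N\lambda$. Let $z_{k,t}$ be the model held by client $k$, with $z_{k,0}=w_0$. Then,

$$w_{t+1}=w_t-\eta\big(\nabla F(z_{j_t,t})+\xi_t\big),\qquad z_{k,t+1}=\begin{cases}w_{t+1},&k=j_t,\\ z_{k,t},&k\ne j_t,\end{cases}\tag{3}$$

where $\eta>0$ is a constant learning rate and $\xi_t$ is the gradient noise. We write $\mathbb E_t$ for expectation given $(j_s,\xi_s)_{s<t}$.

## 4. Delay and Age Metrics

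We define both metrics in steady state. Thus, in this section, $(j_t)$ is indexed by all integers.

### 4.1 Delay

The gradient applied at update $s$ was computed at the model with index $o(s)=1+\max\{s'<s:j_{s'}=j_s\}$. Its delay $s-o(s)$ is geometric with mean $N-1$.

### 4.2 Quorum Age of the PS

**Definition 1.** For an integer $M\ge1$, the quorum age $\Delta_M$ of the model $w_t$ is $t$ minus the $M$th largest element of $\{o(s):s<t\}$. We write $\bar\Delta_M=\mathbb E[\Delta_M]$. The effective age is the number $A>0$ with $A(A+1)=\mathbb E[\Delta_1(\Delta_1+1)]$.

In particular, $\Delta_1$ is the usual age of information at the PS. Computing these ages is a birthday problem, which is classical for $M=1$ [8].

**Theorem 1.** *We have $A(A+1)=2N$, and*

$$\max\Big\{M,\tfrac23\sqrt{NM}\Big\}\le\bar\Delta_M\le M+\sqrt{2NM}.\tag{4}$$

**Proof:** Let $K_n$ be $n$ minus the number of distinct values among $j_{t-1},\dots,j_{t-n}$. The number of $s<t$ with $o(s)\ge t-a$ is $K_{a+1}$. Hence, $\Delta_M+1$ is the first $n$ with $K_n=M$, and $M\le\Delta_M<N+M$.

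Given the first $i$ of these values, the next one is a repeat with probability $(i-K_i)/N$. Optional stopping gives

$$NM=\mathbb E\sum_{i=0}^{\Delta_M}(i-K_i).$$

For $M=1$, the sum equals $\Delta_1(\Delta_1+1)/2$, which proves the first claim. In general, its terms are nonnegative and $K_i\le M-1$, so it is at least $(\Delta_M-M)^2/2$. Jensen's inequality gives the upper bound in (4).

For integers $a\ge0$, we have $\mathbb E[K_{a+1}]\le a(a+1)/(2N)\le a^2/N$. By Markov's inequality, $\Pr(\Delta_M>x)\ge1-x^2/(NM)$ for all $x\ge0$. Integrating over $[0,\sqrt{NM}]$ completes the proof. ∎

**Remark 1.** Reading the sequence forward shows that $\bar\Delta_M$ is also the mean number of updates until $M$ computations that start now or later have finished. It is therefore the mean length of a round with quorum $M$ when clients cannot be interrupted.

## 5. Convergence Analysis

We use the following assumptions.

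**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F^*=\inf F$ is finite.

**Assumption 2.** $F$ is $\mu$-strongly convex for some $\mu\ge0$ and has a minimizer $w^*$. The case $\mu=0$ is ordinary convexity.

**Assumption 3.** The noise satisfies $\mathbb E_t[\xi_t\mid j_t]=0$ and $\mathbb E_t[\|\xi_t\|^2\mid j_t]\le\sigma^2$.

Let $f_t=F(w_t)-F^*$, $R=\|w_0-w^*\|$, $\theta=\eta L$ and $C_0=(1/\eta+6N^2L)R^2$. Define the stability margin

$$\delta_*=\frac{2+\theta-N\theta^2}{2}=\Big(1-\frac{A\theta}2\Big)\Big(1+\frac{(A+1)\theta}2\Big),\qquad\delta=\min\{1,\delta_*\}.$$

The factorization follows from Theorem 1. Thus, the margin is positive exactly when

$$\eta<\frac{2}{LA}=\frac{1+\sqrt{1+8N}}{2NL}.\tag{5}$$

**Theorem 2.** *Under Assumptions 1–3 and (5), for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[f_t]\le\frac{C_0}{\delta T}+\frac{\eta(1+N\theta)\sigma^2}{2\delta}.\tag{6}$$

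*If $\mu>0$, let $\tau=\frac1\delta\big(\frac4{\eta\mu}+22N\big)$, and let $\mathcal E_T$ be the average of $\mathbb E[f_0],\dots,\mathbb E[f_{T-1}]$ with weights proportional to $(1-1/\tau)^{-t}$. Then,*

$$\mathcal E_T\le\frac{4C_0}{\delta}e^{-T/\tau}+\frac{9\eta(1+N\theta)\sigma^2}{4\delta}.\tag{7}$$

The proof is in Appendix A. By convexity, the same bounds hold for the expected gap of the correspondingly averaged models. When $\sigma=0$, (6) gives $\sum_t\mathbb E[f_t]<\infty$, and so $\mathbb E[f_t]\to0$. We next express the rate through the age.

**Corollary 1.** *Let $\mu>0$, $M\ge1$ and $\eta=1/(2L\bar\Delta_M)$. Then,*

$$\mathcal E_T\le6C_0\exp\Big(-\frac{T}{12\kappa\bar\Delta_M+31N}\Big)+\frac{4\sigma^2}{LM}.\tag{8}$$

*In particular, for*

$$M=\max\{1,\lceil8\sigma^2/(L\varepsilon)\rceil\},\tag{9}$$

*we have $\mathcal E_T\le\varepsilon$ after $\tilde O(N+\kappa\bar\Delta_M)$ updates, which is the bound (2).*

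**Proof:** By (4), $\theta\le1/(2M)$ and $N\theta^2\le9/(16M)$. Hence, $\delta\ge23/32$ and $\eta(1+N\theta)\le17/(16LM)$. Substituting in (7) gives (8). The last claim follows from the upper bound in (4). ∎

**Remark 2.** The quorum $M$ enters the algorithm only through the learning rate. Apart from the additive $N$, (8) has the form of the bound for SGD with batch size $M$ that takes one step every $\bar\Delta_M$ updates.

**Remark 3.** Suppose $F$ is only convex and $\varepsilon\le LR^2$. Applying Corollary 1 to $F+\frac{\varepsilon}{2R^2}\|\cdot-w_0\|^2$ gives accuracy $O(\varepsilon)$ after $\tilde O(N+\bar\Delta_MLR^2/\varepsilon)$ updates.

## 6. Optimal Design Parameters

The threshold, the noise floor and the rate in Theorem 2 are all attained by one-dimensional quadratics, the last two up to constants when $\delta$ is bounded away from zero.

**Theorem 3.** *Let $d=1$ and $w_0=1$.*

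*(a) Let $F(w)=Lw^2/2$ and $\sigma=0$. If $\eta\ge2/(LA)$, then $\mathbb E[f_t]$ does not tend to zero. If $\eta>2/(LA)$, it is unbounded.*

*(b) Let $F(w)=Lw^2/2$, and let the $\xi_t$ be independent centered Gaussians of variance $\sigma^2$. If (5) holds, then*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[f_t]=\frac{\eta(1+N\theta)\sigma^2}{4\delta_*}.$$

*(c) Let $F(w)=\mu w^2/2$ with $\mu>0$, and let $\sigma=0$. For every $\eta>0$, the contraction factor $r=\limsup_t\mathbb E[f_t]^{1/t}$ satisfies $1-r\le\min\{1/N,\,4\eta\mu\}$.*

The proof is in Appendix B. Theorems 2 and 3(a) show that, with exact gradients, (5) is necessary and sufficient for convergence in expectation on all smooth convex objectives. They also identify the best learning rate up to a constant factor.

**Corollary 2.** *Suppose that $\eta$ satisfies (5) and that the limit in Theorem 3(b) is at most $\varepsilon$. With $M$ as in (9),*

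$$\eta\le\frac{84}{L\bar\Delta_M},\qquad 1-r\le\min\Big\{\frac1N,\frac{336}{\kappa\bar\Delta_M}\Big\}.$$

**Proof:** If $M\ge2$, then $M\le16\sigma^2/(L\varepsilon)$. Since $\delta_*\le9/8$, Theorem 3(b) gives $\theta+N\theta^2\le72/M$. The same inequality holds for $M=1$, because (5) implies $\theta<2$ and $N\theta^2<4$. By (4), $\bar\Delta_M\le72/\theta+12/\theta$. Now apply Theorem 3(c). ∎

Thus, the time constant $N+\kappa\bar\Delta_M$ of Corollary 1 is optimal among constant learning rates whose iterates settle at accuracy $\varepsilon$. Dividing by the update rate, the expected training time is

$$\frac1\lambda\,\tilde O\Big(1+\kappa\sqrt{\frac MN}+\kappa\frac MN\Big).$$

The bound (1) gives $\lambda^{-1}\tilde O(\kappa+\kappa M/N)$, which stops improving at $N=M$. The new bound keeps decreasing as $N^{-1/2}$ until $N=M\kappa^2$.

**Remark 4.** The lower bounds concern the expected gap of the iterates. They do not determine the threshold for almost sure convergence, and averaging the models can lower the noise floor on particular objectives.

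## 7. Heterogeneous Clients

In practice, clients differ in speed, and none can respond instantly. We study both effects in the cross-device setting, where each client participates once.

Clients arrive from time $0$ as a Poisson process. We take its rate to be $1$, so that time is again measured in gradients. A client that arrives at time $s$ reads $w(s)$ and reports at time $s+X$. The PS then subtracts $\eta$ times its stochastic gradient. The times $X$ and the client data are i.i.d. across clients and independent of each other. At every model, the gradient of a random client has mean $\nabla F$ and variance at most $\sigma^2$. This variance includes the differences between local datasets.

The quorum age $\Delta_M$ is now the smallest $a$ such that at least $M$ clients have both arrived and reported during the last $a$ time units, in steady state. As before, $\bar\Delta_M$ is its mean.

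### 7.1 Arbitrary Speeds and a Common Latency

Each client draws a speed $\lambda$ from an arbitrary distribution on $(0,\infty)$. Given $\lambda$, its time is $X=\ell+Exp(\lambda)$, where $\ell\ge0$ is fixed. The density of $X$ is

$$\psi(a)=\mathbb E\big[\lambda e^{-\lambda(a-\ell)}\big]\,\mathbf 1\{a\ge\ell\}.\tag{10}$$

This family contains the shifted exponential and Pareto laws. We write $N=\mathbb E[1/\lambda]$, so that the average delay is $\ell+N$. It may be infinite, whereas $\bar\Delta_M$ is always finite.

**Theorem 4.** *Let Assumption 1 hold, and let $f_0=F(w(0))-F^*$.*

*(a) For every $M\ge1$, $\eta\le1/(48L\bar\Delta_M)$ and $T>0$,*

$$\frac1T\int_0^T\mathbb E\|\nabla F(w(t))\|^2dt\le\frac{48\bar\Delta_M}{M}\Big(\frac{2f_0}{\eta T}+\eta L\sigma^2\Big).$$

*(b) If Assumption 2 holds, $N<\infty$ and $\eta\le1/\big(12L(1+\ell+\sqrt N)\big)$, then*

$$\frac1T\int_0^T\mathbb E[F(w(t))-F^*]\,dt\le\frac{R^2}{\eta T}+\frac{12Nf_0}{T}+\eta(1+6N\theta)\sigma^2.$$

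The proof is in Appendix C. Part (a) is the usual nonconvex bound for sequential SGD, multiplied by $48\bar\Delta_M/M$. Its noise term is at most $\sigma^2/M$, and it involves no moment of the delay. For equal speeds and $\ell=0$, it widens the known range of stable learning rates, but does not improve the known nonconvex complexity.

**Corollary 3.** *Let $\mu>0$, $N<\infty$, $M\ge1$ and $\eta=1/\big(12L(\ell+\sqrt{NM}+M)\big)$. After every $8/(\eta\mu)+48N$ time units, restart from the time average of the models and ignore outstanding gradients. After $n$ such stages, the expected gap is at most $2^{-n}f_0+\sigma^2/(4LM)$.*

**Proof:** Since $R^2\le2f_0/\mu$, Theorem 4(b) shows that one stage turns a gap $f_0$ into an expected gap of at most $f_0/2+\sigma^2/(8LM)$. Iterating gives the claim. ∎

Hence, with logarithmically many restarts, (2) holds for arbitrary speeds, with an additional term $\kappa\ell$.

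**Remark 5.** The restriction imposed by the latency is necessary. Take equal speeds, $\ell>0$ and $F(w)=L'w^2/2$. The Laplace transform of $\mathbb E[w(t)]$ is

$$\frac{w(0)(1+sN)}{s(1+sN)+\eta L'e^{-s\ell}}.$$

Let $\omega\in(0,\pi/(2\ell))$ solve $\cot(\omega\ell)=\omega N$. The transform has a pole at $i\omega$ when $\eta L'=\omega/\sin(\omega\ell)$, and this value is below $\pi/(2\ell)$. Thus, every $\eta\ge\pi/(2L\ell)$ fails on some $L$-smooth quadratic. The gain over delay based learning rates is large only when the latency is a small part of the average delay.

### 7.2 Age Weighted Updates

Some assumption on the law of $X$ is needed. Suppose that $X$ is the sum of two independent exponential stages of mean $N$, with density $\phi(a)=aN^{-2}e^{-a/N}$. For $F(w)=Lw^2/2$, the Laplace transform of $\mathbb E[w(t)]$ has poles at the roots of $s(1+sN)^2+\theta$. By the Routh–Hurwitz test, one of them has positive real part when $\theta>2/N$. For this law, the delay does limit the learning rate.

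The PS can remove this limit by weighting gradients according to their age. Let $\phi$ be any density for $X$, and choose a density $\psi$ of the form (10) that vanishes wherever $\phi$ does. The PS multiplies a gradient of age $X$ by $Q(X)=\psi(X)/\phi(X)$. Let $\chi=\mathbb E[Q(X)^2]$, and assume that it is finite.

**Corollary 4.** *For the weighted scheme, compute $\bar\Delta_M$, $\ell$ and $N$ from $\psi$, and replace $\sigma^2$ by $\chi\sigma^2$. Then, Theorem 4(a) holds for all $M\ge\chi$, and Theorem 4(b) holds for $\eta\le1/\big(12L(\chi+\ell+\sqrt{\chi N})\big)$.*

This is also proved in Appendix C. In the two-stage example, take $\lambda=1/N$ and $\ell=\sqrt N$. Then $Q(a)=e^{\ell/N}(N/a)\mathbf 1\{a\ge\ell\}$, which is a truncated form of the inverse staleness rule of [29]. Moreover,

$$\chi=e^{2\ell/N}\int_\ell^\infty\frac{e^{-a/N}}a\,da=O(\log N).$$

The weights have mean one, and they raise the stable learning rate from $O(1/(LN))$ to $\Omega(1/(L\sqrt{N\log N}))$.

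## 8. Numerical Values

Table 1 evaluates (5). It also lists the threshold $2\sin(\pi/(4N-2))$ for quadratics when the clients report in round robin order [15]. Both systems have the same average delay. The entries are values of these formulas; we report no training experiments.

| $N$ | Average delay | Effective age $A$ | Exponential times | Round robin |
|---|---|---|---|---|
| 1 | 0 | 1 | 2 | 2 |
| 3 | 2 | 2 | 1 | 0.618 |
| 10 | 9 | 4 | 0.5 | 0.165 |
| 105 | 104 | 14 | 0.143 | 0.0150 |
| 1035 | 1034 | 45 | 0.0444 | 0.00152 |

*Table 1: Stability threshold for $\eta L$.*

## 9. Conclusion

For memoryless clients, we found the exact stability threshold of asynchronous SGD and its optimal trade-off between rate and noise. Both are determined by the age of information at the PS. The admissible learning rate is larger than delay based theory suggests by a factor of order $\sqrt N$. An age based learning rate remains stable under arbitrary speeds, a common latency and nonconvexity, and age weights extend the gain to other laws. The exact threshold for a general computation time law remains open.

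## Appendix A. Proof of Theorem 2

Let $p_t=\nabla F(w_t)$ and $y_{k,t}=\nabla F(z_{k,t})$, and define

$$G_t=\sum_ky_{k,t},\qquad Y_t=\sum_k\|y_{k,t}\|^2,\qquad H_t=G_t-p_t,\qquad Z_t=Y_t-\|p_t\|^2.$$

Some client holds $w_t$. Hence, $H_t$ and $Z_t\ge0$ are the corresponding sums over the other $N-1$ clients. By (3),

$$H_{t+1}=G_t-y_{j_t,t},\qquad Z_{t+1}=Y_t-\|y_{j_t,t}\|^2.$$

Averaging over $j_t$ gives $\mathbb E_t\|H_{t+1}\|^2=(1-2/N)\|G_t\|^2+Y_t/N$ and

$$\mathbb E_t[Z_{t+1}]=Z_t+\|p_t\|^2-Y_t/N.\tag{11}$$

Since $\|G_t\|^2=\|H_t\|^2+2\langle p_t,G_t\rangle-\|p_t\|^2$, adding these two identities yields

$$\mathbb E_t\big[\|H_{t+1}\|^2+Z_{t+1}\big]=\|H_t\|^2+Z_t+2\langle p_t,G_t\rangle-\tfrac2N\|G_t\|^2.\tag{12}$$

Let $D_t=\langle p_t,w_t-w^*\rangle$. Convexity, cocoercivity and strong convexity give

$$D_t\ge\max\{f_t,\ \|p_t\|^2/L,\ \mu\|w_t-w^*\|^2\}.\tag{13}$$

**The cancellation.** The virtual iterate $u_t=w_t-\eta H_t$ satisfies $u_{t+1}=u_t-\eta(p_t+\xi_t)$. Therefore, $U_t=\|u_t-w^*\|^2/(2\eta)$ satisfies

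$$\mathbb E_t[U_{t+1}]\le U_t-D_t+\eta\langle p_t,G_t\rangle-\tfrac\eta2\|p_t\|^2+\tfrac\eta2\sigma^2.\tag{14}$$

Every outstanding gradient is equally likely to arrive next. By smoothness,

$$\mathbb E_t[f_{t+1}]\le f_t-\frac\eta N\langle p_t,G_t\rangle+\frac{L\eta^2}2\Big(\frac{Y_t}N+\sigma^2\Big).$$

Let $c=NL\eta^2/2$ and $W_t=Nf_t+cZ_t$. Using (11),

$$\mathbb E_t[W_{t+1}]\le W_t-\eta\langle p_t,G_t\rangle+c\|p_t\|^2+c\sigma^2.\tag{15}$$

The inner products in (14) and (15) cancel. Thus, for $\Phi_t=U_t+W_t$ and every $\eta>0$,

$$\mathbb E_t[\Phi_{t+1}]\le\Phi_t-D_t+(1-\delta_*)\frac{\|p_t\|^2}L+\frac\eta2(1+N\theta)\sigma^2.\tag{16}$$

By (13), the two middle terms add up to at most $-\delta D_t$. Summing over $t$ proves (6), once we check below that $\Phi_0\le C_0$.

**The linear rate.** Under (5), we have $\theta<2$ and $c<2/L$. Let $\Psi_t=\frac\eta2(\|H_t\|^2+Z_t)+W_t$. By (12), (13) and (15),

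$$\mathbb E_t[\Psi_{t+1}]\le\Psi_t-\frac\eta N\|G_t\|^2+2D_t+c\sigma^2.$$

Define $V_t=\Phi_t+\frac\delta8\Psi_t+\frac\delta{4L}Z_t$ and $\nu=\frac9{16}\eta(1+N\theta)\sigma^2$. Combining the last display with (11) and (16),

$$\mathbb E_t[V_{t+1}]\le V_t-\frac\delta2D_t-\frac{\delta\eta}{8N}\|G_t\|^2-\frac\delta{4LN}Y_t+\nu.\tag{17}$$

Since $U_t\le\|w_t-w^*\|^2/\eta+\eta\|H_t\|^2$, we also have

$$V_t\le\frac{\|w_t-w^*\|^2}\eta+\frac{17}{16}\eta\|H_t\|^2+\frac98Nf_t+\frac{21}{8L}Z_t.\tag{18}$$

At $t=0$, we have $\|H_0\|\le NLR$, $f_0\le LR^2/2$ and $Z_0\le NL^2R^2$. Hence, $\Phi_0\le V_0\le C_0$.

Now let $\mu>0$. By (13), $\eta\|H_t\|^2\le2\eta\|G_t\|^2+4D_t$. Therefore, (18) gives

$$\begin{aligned}V_t&\le\Big(\frac1{\eta\mu}+\frac98N+\frac{17}4\Big)D_t+\frac{17}8\eta\|G_t\|^2+\frac{21}{8L}Y_t\\&\le\tau\Big(\frac\delta4D_t+\frac{\delta\eta}{8N}\|G_t\|^2+\frac\delta{4LN}Y_t\Big).\end{aligned}$$

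Substituting in (17),

$$\mathbb E[V_{t+1}]\le(1-1/\tau)\mathbb E[V_t]-\frac\delta4\mathbb E[f_t]+\nu.\tag{19}$$

Multiply (19) by $(1-1/\tau)^{T-1-t}$ and sum over $t<T$. These weights add up to at least $1$, and $V_T\ge0$. This proves (7). ∎

## Appendix B. Proof of Theorem 3

In parts (a) and (b), (14) and (15) are equalities, and $D_t=\|p_t\|^2/L=2f_t$. Hence,

$$\mathbb E[\Phi_{t+1}]=\mathbb E[\Phi_t]-2\delta_*\mathbb E[f_t]+\frac\eta2(1+N\theta)\sigma^2.\tag{20}$$

**(a)** Here $\delta_*\le0$, so $\mathbb E[\Phi_t]\ge\Phi_0>0$. Since $\|H_t\|^2\le NZ_t$, the quantity $\Phi_t$ is at most a fixed multiple of $f_t+Z_t$. Moreover, (11) reads

$$\mathbb E[Z_{t+1}]=(1-1/N)\big(\mathbb E[Z_t]+2L\,\mathbb E[f_t]\big).$$

If $\mathbb E[f_t]\to0$, then $\mathbb E[Z_t]\to0$ and $\mathbb E[\Phi_t]\to0$, a contradiction.

Now let $\delta_*<0$, and suppose that $\mathbb E[f_t]$ is bounded. Then $\mathbb E[\Phi_t]$ is bounded, and (20) forces $\sum_t\mathbb E[f_t]<\infty$. This contradicts what we just proved.

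**(b)** By (19) with $\mu=L$, the sequence $\mathbb E[\Phi_t]\le\mathbb E[V_t]$ is bounded. Sum (20) over $t<T$, divide by $T$, and let $T\to\infty$.

**(c)** Let $b=\eta\mu$. With probability $\frac1N(1-\frac1N)^t$, client 1 reports for the first time at update $t$, and then $|w_{t+1}-w_t|=b$. Hence,

$$\mathbb E[w_t^2+w_{t+1}^2]\ge\frac{b^2}{2N}\Big(1-\frac1N\Big)^t,$$

so $r\ge1-1/N$. This proves the claim when $b>1/(4N)$.

Let $b\le1/(4N)$ and $m_t=\mathbb E[w_t]$. We have

$$m_{t+1}=m_t-\frac\eta N\mathbb E[G_t],\qquad\mathbb E[G_{t+1}]=\Big(1-\frac1N\Big)\mathbb E[G_t]+\mu m_{t+1}.$$

Thus, $m_t$ solves a second order recursion with characteristic polynomial $q(x)=(x-1)(x-1+1/N)+bx/N$. Here $q(1)>0$ and $q(1-2b)=4b^2-b/N-2b^2/N<0$, and the product of the roots is $1-1/N$. The roots therefore satisfy $0\le x_-<1-2b<x_+<1$.

Since $m_0=1$ and $m_1=1-b>x_-$, the coefficient of $x_+^t$ in $m_t$ is positive. Using $\mathbb E[w_t^2]\ge m_t^2$, we obtain $r\ge x_+^2\ge1-4b$. ∎

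## Appendix C. Proof of Theorem 4 and Corollary 4

We treat the weighted scheme. Theorem 4 is the case $\phi=\psi$ and $Q=\chi=1$.

**Drift and noise.** Describe each report by its time $t$ and its age $a$. By the mapping theorem, the reports form a Poisson process on $\{0<a\le t\}$ with intensity $\phi(a)\,da\,dt$, marked independently by the client data. We use the filtration generated by the reports received so far.

All second moments below are finite. To see this, condition on the arrival and report times. Consider the running maximum of the conditional $L^2$ norm of $w(t)-w(0)$, plus $(\|\nabla F(w(0))\|+\sigma)/L$. Each report multiplies this quantity by at most $1+\theta Q(X)$. The product of the squares of these factors over $[0,T]$ has mean at most $\exp(T(2\theta+\theta^2\chi))$.

Let $p(t)=\nabla F(w(t))$ on $[0,T]$, and let $p(t)=0$ elsewhere. Write $g=\psi*p$, $f_T=\mathbb E[F(w(T))]-F^*$, and

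$$P=\mathbb E\int_0^T\|p(t)\|^2dt,\qquad\Sigma=\chi(P+\sigma^2T).$$

Since $Q\phi=\psi$, the compensation formula for Poisson processes gives

$$w(t)=w(0)-\eta\int_0^tg(s)\,ds+B(t),\qquad t\le T,\tag{21}$$

where $B$ is a martingale. Its predictable quadratic variation grows at rate $\eta^2v(t)$, with

$$v(t)\le\int_0^tQ(a)^2\phi(a)\big(\|p(t-a)\|^2+\sigma^2\big)\,da.$$

In particular, $\mathbb E\int_0^Tv\le\Sigma$.

Let a hat denote the Fourier transform. For a bounded real function $b$, define

$$[b]=\frac1{2\pi}\,\mathbb E\int_{\mathbb R}b(\omega)\|\hat p(\omega)\|^2d\omega.$$

By Plancherel's theorem, $[1]=P$, and $\mathbb E\int_0^T\langle p,k*p\rangle=[\operatorname{Re}\hat k]$ for every real integrable $k$. Applying smoothness at each jump of $w$ and then the compensation formula,

$$[\operatorname{Re}\hat\psi]=\mathbb E\int_0^T\langle p,g\rangle\le\frac{f_0-f_T}\eta+\frac\theta2\Sigma.\tag{22}$$

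**Two frequency inequalities.** Set $h=1/(12\theta)$. In both parts of the theorem, $h\ge\ell$; in part (a), this follows from $\bar\Delta_M\ge\ell$. Define

$$\alpha_\lambda=\frac{\lambda^2}{\lambda^2+\omega^2},\qquad\alpha=\mathbb E[\alpha_\lambda],\qquad\gamma=\frac{\omega^2h^2}{1+\omega^2h^2},\qquad\beta=\mathbb E\Big[\frac{\lambda h}{1+\lambda h}\Big].$$

If $\omega^2h\ge\lambda$, then $\gamma\ge\lambda h/(1+\lambda h)$. Otherwise, $\alpha_\lambda\ge\lambda h/(1+\lambda h)$. Hence, at every frequency,

$$\alpha+\gamma\ge\beta.\tag{23}$$

Next, $\hat\psi=\mathbb E[\hat\psi_\lambda]$, where $\hat\psi_\lambda=\lambda e^{-i\omega\ell}/(\lambda+i\omega)$. Both the real part and the squared modulus of $\lambda/(\lambda+i\omega)$ equal $\alpha_\lambda$. Therefore, $|\hat\psi|^2\le\alpha$ by Jensen's inequality, and

$$|\operatorname{Re}\hat\psi_\lambda-\alpha_\lambda|\le\sqrt{\alpha_\lambda}\,|1-e^{-i\omega\ell}|.\tag{24}$$

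Since $|1-e^{-i\omega\ell}|^2\le\min\{4,\omega^2h^2\}\le5\gamma$, the right side of (24) is at most $\alpha_\lambda/2+5\gamma/2$. Thus,

$$\tfrac12(\alpha+\gamma)\le\operatorname{Re}\hat\psi+3\gamma.\tag{25}$$

**High frequencies.** For $a>0$ and $t\in\mathbb R$, let $I=(t-a,t]\cap[0,T]$, and let $B(I)$ be the increment of $B$ over $I$. By (21) and smoothness,

$$\begin{aligned}\|p(t)-p(t-a)\|\le{}&\theta\int_I\|g\|+L\|B(I)\|\\&+\|p(0)\|\mathbf 1\{0\le t<a\}+\|p(T)\|\mathbf 1\{T<t\le T+a\}.\end{aligned}$$

The last two terms account for setting $p=0$ outside $[0,T]$. We square this inequality, integrate over $t$ and take expectations. We use the Cauchy–Schwarz inequality, $\mathbb E\int_0^T\|g\|^2\le[\alpha]$, $\mathbb E\|B(I)\|^2=\eta^2\mathbb E\int_Iv$, and $\|\nabla F\|^2\le2L(F-F^*)$. This gives

$$\big[\,|1-e^{-i\omega a}|^2\big]=\mathbb E\int_{\mathbb R}\|p(t)-p(t-a)\|^2dt\le4\big(\theta^2a^2[\alpha]+\theta^2a\Sigma+2aL(f_0+f_T)\big).$$

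Now, $\gamma=\frac1{2h}\int_0^\infty|1-e^{-i\omega a}|^2e^{-a/h}da$. Hence,

$$[\gamma]\le4\theta^2h^2[\alpha]+2\theta^2h\Sigma+4hL(f_0+f_T).$$

Since $\theta h=1/12$, this reads

$$3[\gamma]\le\frac1{12}[\alpha]+\frac\theta2\Sigma+\frac{f_0+f_T}\eta.\tag{26}$$

Combining (22), (25) and (26) gives $\frac5{12}([\alpha]+[\gamma])\le2f_0/\eta+\theta\Sigma$. In particular,

$$[\alpha]+[\gamma]\le\frac{6f_0}\eta+3\theta\Sigma.\tag{27}$$

**Part (a).** We first relate $\beta$ to the age. Let $X$ have density $\psi$. The mean number of clients that arrive and report within a window of length $a$ is $\int_0^a\Pr(X\le s)\,ds\le a\Pr(X\le a)$. Two applications of Markov's inequality give

$$\frac12\le\Pr(\Delta_M\le2\bar\Delta_M)\le\frac{2\bar\Delta_M}M\Pr(X\le2\bar\Delta_M).$$

The condition on $\eta$ implies $h\ge4\bar\Delta_M$. Hence, $\Pr(X\le2\bar\Delta_M)\le\mathbb E\min\{1,\lambda h\}\le2\beta$. It follows that

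$$\beta\ge\frac M{8\bar\Delta_M}\ge6M\theta\ge6\chi\theta.$$

By (23) and (27), $\beta P\le6f_0/\eta+3\theta\chi(P+\sigma^2T)$. The coefficient of $P$ on the right is at most $\beta/2$. Therefore,

$$\frac PT\le\frac6\beta\Big(\frac{2f_0}{\eta T}+\theta\chi\sigma^2\Big)\le\frac{48\bar\Delta_M}M\Big(\frac{2f_0}{\eta T}+\theta\chi\sigma^2\Big).$$

**Part (b).** Let $S(a)=\int_a^\infty\psi$ for $a\ge0$, and let $S(a)=0$ for $a<0$. Define the virtual iterate $u=w-\eta\,S*p$. Since $(S*p)(t)=\int_0^t(p-g)$, (21) gives

$$u(t)=w(0)-\eta\int_0^tp(s)\,ds+B(t).$$

Let $D=\mathbb E\int_0^T\langle p,w-w^*\rangle$. Itô's formula for $\|u(T)-w^*\|^2\ge0$ yields

$$D\le\frac{R^2}{2\eta}+\eta[\operatorname{Re}\hat S]+\frac\eta2\Sigma.\tag{28}$$

We have $\hat S=\int_0^\ell e^{-i\omega a}da+\mathbb E[\hat\psi_\lambda/\lambda]$, and the right side of (24) is at most $\lambda\ell$. Therefore,

$$\operatorname{Re}\hat S\le2\ell+\mathbb E[\alpha_\lambda/\lambda]\le2\ell+N\alpha.$$

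The last step is Chebyshev's association inequality, since $\alpha_\lambda$ is nondecreasing in $\lambda$ and $1/\lambda$ is decreasing. Substituting in (28), and using (27) and $P\le LD$,

$$D\le\frac{R^2}{2\eta}+6Nf_0+\Big(2\theta\ell+\frac{\chi\theta}2+3\chi N\theta^2\Big)D+\frac{\eta\chi}2(1+6N\theta)\sigma^2T.$$

By the condition on $\eta$, the coefficient of $D$ on the right is at most $\frac16+\frac1{24}+\frac1{48}<\frac12$. Rearranging and using $D\ge\mathbb E\int_0^T(F(w(t))-F^*)\,dt$ completes the proof. ∎

## References

[1] A. Agarwal and J. C. Duchi. 2011. Distributed delayed stochastic optimization. In *NeurIPS*.

[2] J. An, J. Lu, and L. Ying. 2020. Stochastic modified equations for the asynchronous stochastic gradient descent. *Information and Inference* 9.

[3] Y. Arjevani, O. Shamir, and N. Srebro. 2020. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*.

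[4] A. Attia, O. Gaash, and T. Koren. 2024. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv preprint.

[5] K. Bäckström, M. Papatriantafilou, and P. Tsigas. 2019. MindTheStep-AsyncPSGD: Adaptive asynchronous parallel stochastic gradient descent. In *IEEE Big Data*.

[6] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain. 2021. Asynchronous stochastic optimization robust to arbitrary delays. In *NeurIPS*.

[7] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar. 2018. Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD. In *AISTATS*.

[8] P. Flajolet, P. J. Grabner, P. Kirschenhofer, and H. Prodinger. 1995. On Ramanujan's Q-function. *J. Comput. Appl. Math.* 58.

[9] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. 2015. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*.

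[10] N. Giladi, M. S. Nacson, E. Hoffer, and D. Soudry. 2020. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? In *ICLR*.

[11] K. Jain, A. Raj, S. Prakash, and G. Varma. 2026. Distributed perceptron under bounded staleness, partial participation, and noisy communication. arXiv:2601.10705.

[12] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides. 2016. Effect of message transmission path diversity on status age. *IEEE Trans. Inf. Theory* 62.

[13] S. K. Kaul, R. D. Yates, and M. Gruteser. 2012. Real-time status: How often should one update? In *IEEE Infocom*.

[14] A. Koloskova, S. U. Stich, and M. Jaggi. 2022. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*.

[15] S. A. Levin and R. M. May. 1976. A note on difference-delay equations. *Theoretical Population Biology* 9.

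[16] S. Liyanaarachchi, K. Thilakarathna, and S. Ulukus. 2024. CAFe: Cost and age aware federated learning. arXiv:2405.15744.

[17] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. 2017. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27.

[18] A. Maranjyan, A. Tyurin, and P. Richtárik. 2025. Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. In *ICML*.

[19] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. 2022. Asynchronous SGD beats minibatch SGD under arbitrary delays. In *NeurIPS*.

[20] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. 2016. Asynchrony begets momentum, with an application to deep learning. In *Allerton*.

[21] J. A. Nohel and D. F. Shea. 1976. Frequency domain methods for Volterra equations. *Advances in Mathematics* 22.

[22] V. M. Popov. 1961. Absolute stability of nonlinear systems of automatic control. *Automation and Remote Control* 22.

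[23] B. Recht, C. Ré, S. Wright, and F. Niu. 2011. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NeurIPS*.

[24] M. Schmidt, N. Le Roux, and F. Bach. 2017. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming* 162.

[25] S. U. Stich and S. P. Karimireddy. 2020. The error-feedback framework: SGD with delayed gradients. *JMLR* 21.

[26] S. U. Stich, A. Mohtashami, and M. Jaggi. 2021. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*.

[27] A. Tyurin and P. Richtárik. 2023. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In *NeurIPS*.

[28] C. Xie, S. Koyejo, and I. Gupta. 2019. Asynchronous federated optimization. arXiv:1903.03934.

[29] W. Zhang, S. Gupta, X. Lian, and J. Liu. 2016. Staleness-aware async-SGD for distributed deep learning. In *IJCAI*.

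[30] F. Zhu, R. W. Heath Jr., and A. Mitra. 2026. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304.
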